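# A Short Proof of the Excess Risk Bound for Multi-Output Spectral Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short, self-contained proof of the finite sample bound of Baldassarre, Rosasco, Barla and Verri for vector-valued spectral regularization. One application of a tail inequality, proved here by convexity, reduces the bound to two scalar estimates on the filter. The filters, the parameter choice, the confidence level and the rate are unchanged. For the usual algorithms, under the kernel condition on which the original proof relies, the constant is smaller. Two examples show that the originally printed constant is false in complete generality, and our theorem gives a corrected constant for all remaining cases.

## 1 Introduction

In this paper we revisit the main result of (Baldassarre et al, 2011), referred to below as *the report*. Its Theorem 1 bounds the excess risk of any spectral filtering estimator of qualification at least $1/2$ by a multiple of $\log(4/\eta)/\sqrt n$, with confidence $1-\eta$. Our aims are:

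- Proving this bound with no perturbation theory for operators and no imported concentration inequality.
- Keeping the constants explicit, so that the result can be compared with the printed one term by term.

The proof in the report adapts the scalar analysis of (Bauer et al, 2007). It takes two deviation bounds from (Caponnetto and De Vito, 2007), a formula for the excess risk from (De Vito and Caponnetto, 2005), and the inequality $\|\sqrt U-\sqrt V\|\le\|U-V\|^{1/2}$ for positive operators from (Mathé and Pereverzev, 2002). The error is then split into four operator products.

Later analyses (Blanchard and Mücke, 2018; Lin et al, 2020; Meunier et al, 2024) aim at faster rates. They change norm through products such as $(T+\lambda)^{1/2}(\hat T+\lambda)^{-1/2}$, where $T$ and $\hat T$ are the population and empirical covariance operators, and they use separate Bernstein inequalities for the covariance and the noise. An elementary analysis is given in (Mourtada and Rosasco, 2022), but it concerns Tikhonov regularization and bounds in expectation.

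The argument below takes no root or inverse of an operator, and $T$ enters only through its quadratic form. We treat the covariance and the noise as the two coordinates of one random walk. When this walk ends within distance $\log(4/\eta)$ of the origin, the excess risk is bounded by a single sum over the eigenvalues of $\hat T$. The definition of a filter then controls each term.

Several ingredients are borrowed. Expressing the error through the empirical operator follows (Bauer et al, 2007) and the report. Our comparison of quadratic forms is an additive version of the familiar change of norm mentioned above. The tail inequality is a special case of Theorem 3.1 in (Pinelis, 1994), from which we also take the use of the hyperbolic cosine; see also (Pinelis and Sakhanenko, 1985; Kallenberg and Sztencel, 1991). Our contribution is the reduction of the whole proof to these few steps, together with the resulting constants and the two examples.

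The paper is organized as follows. Sect. 2 fixes the setting, Sect. 3 states the bound, Sect. 4 discusses the limits of the printed constant and Sect. 5 concludes. All proofs are in the Appendix.

## 2 Vector-valued Kernels and Spectral Filters: Basic Concepts

### 2.1 The Learning Problem

The training set $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ is an i.i.d. sample from a distribution $\rho$ on $\mathcal X\times\mathbb R^d$. We write

$$\mathcal E(f)=\mathbb E\|y-f(x)\|^2,\qquad \|f\|_\rho^2=\mathbb E\|f(x)\|^2 .$$

Let $\mathcal H$ be a reproducing kernel Hilbert space of functions $\mathcal X\to\mathbb R^d$ with matrix valued kernel $\Gamma$. As usual, $\mathcal H$ is taken to be separable and $\Gamma$ measurable. Following the report, we assume that $\mathcal E$ has a minimizer $f_{\mathcal H}$ in $\mathcal H$, which need not be the regression function, and that

$$\|\Gamma(x,x)\|\le\kappa^2,\qquad \|y\|\le M,\qquad \|f_{\mathcal H}\|\le R, \tag{1}$$

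with $\kappa,M>0$. Unlabelled norms are Hilbert space norms or operator norms, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

**Remark 1.** *Equation (3) of the report calls the kernel bound $\kappa$, but from its Definition 1 onwards this bound is treated as $\kappa^2$. We use the latter convention. If $\kappa\ge1$ the former implies (1). If $\kappa<1$ the former does not ensure that the filter is defined on the spectrum.*

### 2.2 Spectral Estimators

**Definition 1.** *A family $g_\lambda:[0,\kappa^2]\to\mathbb R$, $0<\lambda\le\kappa^2$, with residuals $r_\lambda(\sigma)=1-\sigma g_\lambda(\sigma)$, is a filter if for all $0<\sigma\le\kappa^2$*

$$|\sigma g_\lambda(\sigma)|\le D,\qquad |g_\lambda(\sigma)|\le \frac B\lambda,\qquad |r_\lambda(\sigma)|\le\gamma,\qquad \sqrt\sigma\,|r_\lambda(\sigma)|\le\gamma_{1/2}\sqrt\lambda . \tag{2}$$

Every admissible filter of qualification at least $1/2$, in the sense of the report, satisfies (2). Let $\mathbf\Gamma$ be the $nd\times nd$ kernel matrix and $\mathbf Y=(y_1,\dots,y_n)$. With the normalization of the report's appendix, the estimator is

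$$f_{\mathbf z}^\lambda=\frac1n\sum_{i=1}^n\Gamma(\cdot,x_i)c_i,\qquad (c_1,\dots,c_n)=g_\lambda(\mathbf\Gamma/n)\mathbf Y . \tag{3}$$

## 3 The Excess Risk Bound

We set $q=1$ if the kernel is decomposable, that is $\Gamma(x,x')=K(x,x')A$ for a scalar kernel $K$ and a positive semidefinite matrix $A$. For any other kernel we set

$$q=\max\Big\{1,\ \kappa^{-2}\sup_x\|\Gamma(x,x)\|_{HS}\Big\}\le\sqrt d .$$

Throughout, $0<\eta\le1$ and

$$L=\log\frac4\eta,\qquad \lambda_n=\frac{2\sqrt2\,\kappa^2L}{\sqrt n}.$$

We assume $\lambda_n\le\kappa^2$, which only says that $g_{\lambda_n}$ is defined.

**Theorem 1.** *Assume (1) and (2). With probability at least $1-\eta$,*

$$\mathcal E(f_{\mathbf z}^{\lambda_n})-\mathcal E(f_{\mathcal H})\le \frac{q\,C_0\log(4/\eta)}{\sqrt n}, \tag{4}$$

*where*

$$C_0=2\sqrt2\,\big(\gamma^2+2\gamma_{1/2}^2\big)\kappa^2R^2+2\sqrt2\,\big(\tfrac12B^2+BD\big)M^2 .$$

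In the report the place of $qC_0$ is taken by

$$C=2\sqrt2\,(\gamma+\gamma_{1/2})^2\kappa^2R^2+2\sqrt2\,(B+\sqrt{BD})^2(M+R)^2 .$$

Three comments relate the two statements.

First, the report's deviation bounds are quoted from (Caponnetto and De Vito, 2007), where the kernel bound is imposed on the trace: $\operatorname{Tr}\Gamma(x,x)\le\kappa^2$. Under that hypothesis $q=1$. We also have $q=1$ for every scalar kernel and for every decomposable kernel, whatever $d$ is.

Second, $C_0\le 2C$ for every filter. The constant $2C$ is what the report's proof yields, as one sees by substituting $\lambda_n$ in its equation (35).

Third, $C_0\le C$ whenever $\gamma_{1/2}\le2\gamma$, so that for $q=1$ the printed inequality itself follows. Letting $\sigma\to0$ in (2) shows that $\gamma\ge1$. Tikhonov regularization, iterated Tikhonov, truncated SVD and L2 boosting (with $t$ steps of size $\tau\le\kappa^{-2}$ and $\lambda=1/(\tau t)$) all satisfy $|r_\lambda(\sigma)|\le\min\{1,\lambda/\sigma\}$. For them we may take $\gamma_{1/2}=1$, and the condition holds. Any other filter, the $\nu$-method included, meets the condition once its parameter is rescaled by a constant.

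## 4 Limits of the Printed Constant

The comparison above involves one condition on the kernel and one on the filter. If either is dropped, the printed inequality is false.

**Proposition 1.** *Let $\eta=1/4$ and $\kappa=1$. For every sufficiently large $n$ the following hold.*

*(i) There are $d$, $\Gamma$ and $\rho$, with $\sup_x\|\Gamma(x,x)\|=1$ and $M,R\le1$, for which truncated SVD with parameter $\lambda_n$ has excess risk above $1/16$ with probability at least $1/2$.*

*(ii) There are a scalar problem and a filter for which the excess risk at $\lambda_n$ exceeds $CL/\sqrt n$ with probability greater than $\eta$.*

Truncated SVD has $B=D=\gamma=\gamma_{1/2}=1$. Hence (i) rules out every constant depending only on $\kappa$, $M$, $R$ and the filter, and some factor such as $q$ is unavoidable. We do not claim that its order in $d$ is optimal. Proposition 1 is not used in the proof of Theorem 1.

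## 5 Conclusion

In this paper we derived the excess risk bound for multi-output spectral filtering from one tail inequality and one sum over empirical eigenvalues. The argument requires no continuity or monotonicity of the filter, and it replaces $M+R$ by $M$ in the constant. It also shows where the output dimension enters, namely in the comparison between the empirical and population covariances.

## Appendix: Proofs

### Appendix A: Operators and Coordinates

Let $\Gamma_x:\mathbb R^d\to\mathcal H$ be the map $c\mapsto\Gamma(\cdot,x)c$. Then $\Gamma_x^*f=f(x)$ and $\|\Gamma_x\|\le\kappa$. Define

$$T_x=\Gamma_x\Gamma_x^*,\qquad T=\mathbb E\,T_x,\qquad \hat T=\frac1n\sum_{i=1}^nT_{x_i},$$

$$\zeta_i=\Gamma_{x_i}\big(y_i-f_{\mathcal H}(x_i)\big),\qquad \xi=\frac1n\sum_{i=1}^n\zeta_i .$$

The operator $T_x$ has the same nonzero eigenvalues as $\Gamma_x^*\Gamma_x=\Gamma(x,x)$, and hence the same Hilbert–Schmidt norm.

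Expanding the square gives $\mathcal E(f_{\mathcal H}+u)-\mathcal E(f_{\mathcal H})=\|u\|_\rho^2-2\langle\mathbb E\zeta_i,u\rangle$ for $u\in\mathcal H$. The linear term vanishes at a minimizer, so

$$\mathbb E\zeta_i=0,\qquad \mathcal E(f_{\mathcal H}+u)-\mathcal E(f_{\mathcal H})=\|u\|_\rho^2=\langle Tu,u\rangle . \tag{5}$$

Give $\mathbb R^{nd}$ the Euclidean inner product divided by $n$, and let $Sf=(f(x_1),\dots,f(x_n))$. Then

$$S^*S=\hat T,\qquad SS^*=\mathbf\Gamma/n,\qquad S^*\mathbf Y=\hat Tf_{\mathcal H}+\xi,$$

and (3) reads $f_{\mathbf z}^\lambda=S^*g_\lambda(SS^*)\mathbf Y$. Since $S^*$ vanishes on $\ker SS^*$, the value $g_\lambda(0)$ is irrelevant and we set it to $0$. As $\gamma\ge1$, the bounds (2) then hold at $\sigma=0$ too.

Let $(v_j)$ be an orthonormal basis of $\mathcal H$ consisting of eigenvectors of the finite rank operator $\hat T$, with eigenvalues $\sigma_j\in[0,\kappa^2]$. Write $f_j=\langle f_{\mathcal H},v_j\rangle$ and $\xi_j=\langle\xi,v_j\rangle$. Since $SS^*(Sv_j)=\sigma_jSv_j$,

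$$\langle f_{\mathbf z}^\lambda,v_j\rangle=g_\lambda(\sigma_j)\langle\mathbf Y,Sv_j\rangle=g_\lambda(\sigma_j)(\sigma_jf_j+\xi_j). \tag{6}$$

### Appendix B: Proof of the Bound

The only probabilistic tool is the following.

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be independent centered random vectors in a separable Hilbert space, with $\|Z_i\|\le1$ and $\sum_i\mathbb E\|Z_i\|^2\le3/4$. Then $\mathrm P\big[\|\sum_iZ_i\|>t\big]\le4e^{-t}$ for all $t>0$.*

*Proof.* Let $u,v$ have norms $a,b$ with $b\le1$, and write $\langle u,v\rangle=abc$ with $|c|\le1$. Then

$$\|u+v\|^2=\tfrac{1+c}2(a+b)^2+\tfrac{1-c}2(a-b)^2 .$$

The function $s\mapsto\cosh\sqrt s$ is convex on $[0,\infty)$, since its power series has positive coefficients. Therefore

$$\cosh\|u+v\|\le\cosh a\cosh b+c\sinh a\sinh b\le(e^b-b)\cosh a+bc\sinh a,$$

where the second step uses $c\sinh a\,(\sinh b-b)\le\cosh a\,(\sinh b-b)$.

For fixed $u$ the term $bc\sinh a$ is linear in $v$, so it has mean zero when $v=Z_i$. Also $e^b-b\le1+\frac34b^2$. Adding the $Z_i$ one at a time gives

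$$\mathbb E\cosh\Big\|\sum_iZ_i\Big\|\le\prod_i\big(1+\tfrac34\mathbb E\|Z_i\|^2\big)\le e^{9/16}<2 .$$

Markov's inequality and $\cosh t\ge e^t/2$ finish the proof. □

We first treat a general value of $\lambda$.

**Theorem 2.** *Assume (1) and (2), and let $N=\max\{M,\kappa R/\sqrt n\}$. With probability at least $1-\eta$, for all $\lambda\in[\lambda_n,\kappa^2]$,*

$$\mathcal E(f_{\mathbf z}^{\lambda})-\mathcal E(f_{\mathcal H})\le q\Big[(\gamma^2+2\gamma_{1/2}^2)\lambda R^2+(B^2+2BD)\frac{4\kappa^2N^2L^2}{\lambda n}\Big]. \tag{7}$$

*Proof.* We suppose $\|T_x\|_{HS}\le q\kappa^2$; Remark 2 gives the one change needed for decomposable kernels. In the direct sum of the Hilbert–Schmidt operators and $\mathcal H$, consider the centered vectors

$$Z_i=\Big(\frac{T_{x_i}-T}{q\kappa^2\sqrt{2n}},\ \frac{\zeta_i}{2\kappa N\sqrt n}\Big).$$

We have $\mathbb E\|T_x-T\|_{HS}^2\le q^2\kappa^4$ and $\mathbb E\|\zeta_i\|^2\le\kappa^2\mathcal E(f_{\mathcal H})\le\kappa^2\mathcal E(0)\le\kappa^2N^2$. Hence $\sum_i\mathbb E\|Z_i\|^2\le\frac12+\frac14$.

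The condition $\lambda_n\le\kappa^2$ gives $n\ge8L^2>8$. Thus $\|\zeta_i\|\le\kappa(M+\kappa R)\le\frac32\kappa N\sqrt n$, and $\|Z_i\|^2\le\frac2n+\frac9{16}<1$. By Lemma 1 with $t=L$, with probability at least $1-\eta$,

$$\|\hat T-T\|\le\frac{q\lambda_n}2,\qquad \|\xi\|\le\frac{2\kappa NL}{\sqrt n}. \tag{8}$$

On this event every $u\in\mathcal H$ satisfies

$$\|u\|_\rho^2\le\langle\hat Tu,u\rangle+\frac{q\lambda}2\|u\|^2\le q\sum_j\Big(\sigma_j+\frac\lambda2\Big)\langle u,v_j\rangle^2 . \tag{9}$$

Take $u=f_{\mathbf z}^\lambda-f_{\mathcal H}$. By (6) its coordinates are $g_\lambda(\sigma_j)\xi_j-r_\lambda(\sigma_j)f_j$, so (5) and (9) give

$$\mathcal E(f_{\mathbf z}^{\lambda})-\mathcal E(f_{\mathcal H})\le q\sum_j(2\sigma_j+\lambda)\big[r_\lambda(\sigma_j)^2f_j^2+g_\lambda(\sigma_j)^2\xi_j^2\big].$$

By (2),

$$(2\sigma+\lambda)\,r_\lambda(\sigma)^2\le(2\gamma_{1/2}^2+\gamma^2)\lambda,\qquad (2\sigma+\lambda)\,g_\lambda(\sigma)^2\le\frac{2BD+B^2}\lambda .$$

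Since $\sum_jf_j^2\le R^2$ and $\sum_j\xi_j^2\le4\kappa^2N^2L^2/n$, we obtain (7). □

**Remark 2.** *Let $\Gamma=KA$, and let $A$ have nonzero eigenvalues $a_1\ge a_2\ge\cdots$ with orthonormal eigenvectors $w_k$. The map $(f^k)_k\mapsto\sum_k\sqrt{a_k}f^kw_k$ identifies a direct sum of copies of the scalar space $\mathcal H_K$ with $\mathcal H$. Under it $T_x=\bigoplus_ka_kP_x$, where $P_x=K(\cdot,x)\otimes K(\cdot,x)$. The operator norm of $\hat T-T$ is therefore that of its first block, and $\|a_1P_x\|_{HS}=\|\Gamma(x,x)\|\le\kappa^2$. Keeping only this block in $Z_i$ gives (8) with $q=1$. The same tensor structure is used in (Mollenhauer et al, 2022).*

The report's proof assumes $\lambda<1$ (see its Theorem 3). This forces $\kappa\le\sqrt n$ and hence $N\le M+R$, so Theorem 2 already covers the range treated there. The second case below serves only to remove that restriction and to replace $M+R$ by $M$.

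*Proof of Theorem 1.* Let $\lambda=\lambda_n$. If $\kappa R\le\sqrt nM$, then $N=M$ and (7) is exactly (4).

If $\kappa R>\sqrt nM$, a crude estimate on the event (8) suffices. The vectors $Sv_j$ are orthogonal with squared norms $\sigma_j$. Also $\|\mathbf Y\|\le M$ and $|\sigma g_\lambda(\sigma)|\le1+\gamma\le2\gamma$. By (6), (9) and Bessel's inequality,

$$\|f_{\mathbf z}^\lambda\|_\rho^2\le qM^2\sup_\sigma\,\sigma\big(\sigma+\tfrac\lambda2\big)g_\lambda(\sigma)^2\le qM^2(4\gamma^2+\gamma B).$$

By (5), $\|f_{\mathcal H}\|_\rho^2=\mathcal E(0)-\mathcal E(f_{\mathcal H})\le M^2$. With $\varepsilon=2\sqrt2L/\sqrt n\le1$, it follows that

$$\|f_{\mathbf z}^\lambda-f_{\mathcal H}\|_\rho^2\le qM^2(10\gamma^2+2\gamma B)\le qM^2\Big(\frac{12\gamma^2}\varepsilon+\frac{\varepsilon B^2}2\Big)\le q\varepsilon\Big(\gamma^2\kappa^2R^2+\frac{B^2M^2}2\Big).$$

The last step uses $\varepsilon^2\kappa^2R^2\ge8L^2M^2\ge12M^2$. The right-hand side is at most $qC_0L/\sqrt n$. □

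### Appendix C: The Two Examples

*Proof of Proposition 1(i).* We use exponentially many random coordinates, so that the sample misses one of them. This device comes from (Shalev-Shwartz et al, 2010).

Take $n$ with $\lambda=\lambda_n\le1/4$. Let $m=2^n$ and $d=m+2$, and let $x$ be uniform on $\{0,1\}^m$. In the standard basis $e_0,\dots,e_{m+1}$ define

$$\Delta_x=\operatorname{diag}\big(0,\tfrac{x^1}2,\dots,\tfrac{x^m}2,1-\lambda\big),\qquad W=\sum_{k=1}^m(e_0e_k^\top+e_ke_0^\top),\qquad Q_x=\lambda I+\Delta_x+sW .$$

For small $s>0$ every $Q_x$ is positive definite with norm $1$. Put $\Gamma(x,x')=Q_x^{1/2}Q_{x'}^{1/2}$ and $y=Q_x^{1/2}e_0$. The map $\theta\mapsto(x\mapsto Q_x^{1/2}\theta)$ identifies $\mathbb R^d$ with $\mathcal H$. Under it $T_x=Q_x$, $f_{\mathcal H}=e_0$ and $\xi=0$.

Truncated SVD has $g_\lambda(\sigma)=1/\sigma$ for $\sigma\ge\lambda$ and $g_\lambda(\sigma)=0$ otherwise. By (6), $f_{\mathcal H}-f_{\mathbf z}^\lambda$ is the projection of $e_0$ onto the negative eigenspace of $\hat\Delta+sW$, where $\hat\Delta=\frac1n\sum_i\Delta_{x_i}$.

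Let $J$ be the set of $k\in\{1,\dots,m\}$ such that $x_i^k=0$ for all $i$. It is nonempty with probability $1-(1-2^{-n})^m>1/2$. Fix such a sample, and put

$$w=|J|^{-1/2}\sum_{k\in J}e_k,\qquad p=\frac{e_0-w}{\sqrt2}.$$

The quadratic form of $\hat\Delta+sW$ is nonnegative on $e_0^\perp$ and equals $-s\sqrt{|J|}$ at $p$. So there is exactly one negative eigenvalue, and a unit eigenvector $p_s$ for it satisfies

$$\langle\hat\Delta p_s,p_s\rangle+s\langle Wp_s,p_s\rangle\le-s\sqrt{|J|}.$$

Every limit point $v$ of $p_s$ as $s\to0$ therefore lies in $\ker\hat\Delta$ and has $\langle Wv,v\rangle\le-\sqrt{|J|}$. On $\ker\hat\Delta$ we have $\langle Wv,v\rangle=2\sqrt{|J|}\langle v,e_0\rangle\langle v,w\rangle$, which forces $v=\pm p$.

By (5), the excess risk is $\langle e_0,p_s\rangle^2\langle Tp_s,p_s\rangle$. As $s\to0$ it tends to $\frac12(\lambda+\frac18)>\frac1{16}$. There are finitely many possible input samples, so one small $s$ works for all those with $J\neq\emptyset$. □

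*Proof of Proposition 1(ii).* Let $\mathcal X$ be a single point and $\Gamma=1$. Let $y=\pm1$ have mean $R=n^{-3/8}$, so that $M=1$ and $f_{\mathcal H}=R$. Fix the number $\varepsilon=\lambda_n$ and take

$$g_\lambda(\sigma)=\frac1{\sigma+\lambda/\varepsilon}.$$

This rescaled Tikhonov filter is admissible in the sense of the report, with $B=\varepsilon$, $D=\gamma=1$ and $\gamma_{1/2}=1/(2\sqrt\varepsilon)$. Since $\varepsilon$ is of order $n^{-1/2}$,

$$\frac{CL}{\sqrt n}=\big(\tfrac12+\sqrt\varepsilon\big)^2R^2+\varepsilon(\varepsilon+\sqrt\varepsilon)^2(1+R)^2=\frac{R^2}4+O(n^{-1}).$$

The estimator at $\lambda_n$ is $\bar y/2$, where $\bar y$ is the sample mean. Its excess risk is

$$\Big(R-\frac{\bar y}2\Big)^2\ge\frac{R^2}4+\frac{n^{-7/8}}2\,\sqrt n\,(R-\bar y).$$

By the central limit theorem for triangular arrays of bounded variables, $\sqrt n(R-\bar y)$ converges in law to a standard normal. The excess risk therefore exceeds $CL/\sqrt n$ with probability at least $1/2-o(1)$, which is greater than $\eta$ for large $n$. □

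## References

Baldassarre L, Rosasco L, Barla A, Verri A (2011) Multi-output learning via spectral filtering. Tech. Rep. MIT-CSAIL-TR-2011-004, CBCL-296, MIT. (A journal version appeared in Machine Learning in 2012. All numbering and constants quoted here refer to the report.)

Bauer F, Pereverzev S, Rosasco L (2007) On regularization algorithms in learning theory. Journal of Complexity 23(1):52–72

Blanchard G, Mücke N (2018) Optimal rates for regularization of statistical inverse learning problems. Foundations of Computational Mathematics 18(4):971–1013

Caponnetto A, De Vito E (2007) Optimal rates for the regularized least-squares algorithm. Foundations of Computational Mathematics 7(3):331–368

De Vito E, Caponnetto A (2005) Risk bounds for regularized least-squares algorithm with operator-valued kernels. Tech. Rep. MIT-CSAIL-TR-2005-031, MIT

Kallenberg O, Sztencel R (1991) Some dimension-free features of vector-valued martingales. Probability Theory and Related Fields 88:215–247

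Lin J, Rudi A, Rosasco L, Cevher V (2020) Optimal rates for spectral algorithms with least-squares regression over Hilbert spaces. Applied and Computational Harmonic Analysis 48(3):868–890

Mathé P, Pereverzev SV (2002) Moduli of continuity for operator valued functions. Numerical Functional Analysis and Optimization 23(5-6):623–631

Meunier D, Shen Z, Mollenhauer M, Gretton A, Li Z (2024) Optimal rates for vector-valued spectral regularization learning algorithms. arXiv:2405.14778

Mollenhauer M, Mücke N, Sullivan TJ (2022) Learning linear operators: infinite-dimensional regression as a well-behaved non-compact inverse problem. arXiv:2211.08875

Mourtada J, Rosasco L (2022) An elementary analysis of ridge regression with random design. arXiv:2203.08564

Pinelis I (1994) Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability 22(4):1679–1706

Pinelis I, Sakhanenko AI (1985) Remarks on inequalities for large deviation probabilities. Theory of Probability and its Applications 30:143–148

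Shalev-Shwartz S, Shamir O, Srebro N, Sridharan K (2010) Learnability, stability and uniform convergence. Journal of Machine Learning Research 11:2635–2670
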